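# CoverBoost: From Weakly Correlated Bits to Optimal Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocking makes entity matching affordable by comparing only records that share a block, and BlockBoost learns hash bits for this purpose by boosting a pair classifier. We ask whether the blocks themselves can be boosted: if single bits are only weakly informative, how many comparisons can $m$ blocks save? Suppose that every smooth reweighting of the matching pairs admits a bit whose values on the two records have correlation $\kappa$. We show that $m$ learned blocks then reach high recall while making a fraction $\tilde O(m^{-\kappa})$ of all comparisons, and that the exponent $\kappa$ is optimal. BlockBoost's $\theta$-margin is worth exactly $\kappa=2\theta/(1-\theta)$. Under that margin, we block two databases of $N$ records in time $N^{2(1-\theta)/(1+\theta)+o(1)}$, which improves on the known hashing exponents for every $\theta\in(0,1/3)$.

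## 1 INTRODUCTION

Linking two databases of $N$ records by brute force takes $N^2$ comparisons, and blocking is the usual remedy. BlockBoost [Ramos et al., 2024] learns bits $k_t$ and convex weights $\alpha_t$, and keeps the pairs on which

$$f(A,B)=\sum_{t=1}^T\alpha_tk_t(A)k_t(B)\tag{1}$$

is large. Its guarantees rest on a $\theta$-margin: $f>\theta$ on most matches and $f<-\theta$ on most other pairs.

However, a good pair classifier is not yet a family of blocks, since evaluating it on all pairs is still quadratic. Ramos et al. obtain actual blocks by sampling bits according to their weights. This leaves open how good a single bit must be for blocking to be possible, and how its quality converts into saved comparisons. For classification, the corresponding questions are answered by the weak-to-strong theorem for AdaBoost [Freund and Schapire, 1997].

In this paper, we prove such a theorem for blocking. The right measure of a bit turns out to be its correlation across matching pairs, and this correlation is exactly the exponent at which comparisons decay.

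**Main Contributions.**

- **Boosting:** bits of correlation $\kappa$ yield $m$ blocks with reduction ratio $1-\tilde O(m^{-\kappa})$. No labelled non-matches are needed, and the result covers instances on which every threshold rule for (1) fails.
- **Optimality:** no procedure achieves a better exponent, whatever the shape of its blocks.
- **Value of a margin:** a $\theta$-margin gives $\kappa=2\theta/(1-\theta)$, and in general no more.
- **Speed:** given a function (1) with a gap, a tree of random filters blocks in time $N^{2/(1+\kappa)+o(1)}$. It adapts to the data only through the sizes of its nodes. Even so, for offline joins it matches the optimal data-dependent hashing exponent, and it improves on it under a $\theta$-margin.

## 2 RELATED WORK

Boosted hash codes go back to Shakhnarovich [2005], and greedy covering was used to learn blocking rules by Bilenko et al. [2006]. We restrict the weak learner to smooth distributions, as in Servedio [2003].

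The closest result on the exponent is due to Dubiner [2010]. For records with independent unbiased coordinates of correlation $\kappa$, his bucketing codes need $N^{2/(1+\kappa)+o(1)}$ work, and he shows that this is optimal for bucketing. We obtain the same trade-off for arbitrary data from a weak learner alone. Our lower bound adapts the known hypercontractive argument [Motwani et al., 2007; Andoni et al., 2017a] to learners that see the databases and labelled matches.

The closest results on the assumption are those of Andoni et al. [2018] and Kush et al. [2021]. They build trees from balanced cuts that separate near pairs with small probability $\varepsilon$, and obtain query exponent $O(\varepsilon)$. We obtain a sharp exponent for every positive correlation. Our update uses the perturbation that relates maximal correlation to hypercontractivity [Ahlswede and Gács, 1976].

For a fixed similarity, the best hashing exponents we know of are those of Andoni and Razenshteyn [2015], who repeatedly extract and recenter dense clusters. Gaussian filters and their trees are due to Becker et al. [2016], Christiani [2017] and Andoni et al. [2017a]. Adaptive stopping is known to help bit sampling [Andoni et al., 2017b] and set similarity joins [Christiani et al., 2018]. Our additions are size-dependent thresholds and an analysis, in the style of Guerra's [2003] interpolation, showing that joins need no clustering. For very small gaps, algorithms based on fast matrix multiplication are faster than hashing, including ours [Alman et al., 2016].

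## 3 COVERBOOST

Let $\mathcal A,\mathcal B\subset\mathcal X$ be finite databases with uniform distributions $\mu_0,\nu_0$. Let $\mathcal K$ be a finite family of bits $k:\mathcal X\to\{-1,+1\}$, such as decision stumps. Let $P$ be a distribution on matching pairs, for example the empirical distribution of a training sample. A *block* is a product $S\times S'$ with $S\subseteq\mathcal A$ and $S'\subseteq\mathcal B$.

We give a counterpart to each step of BlockBoost. Either one can be used on its own.

### 3.1 Boosting Step

Given a distribution $Q$ on matches, the weak learner returns a bit $k\in\mathcal K$ such that, with $V=\operatorname{Var}_Qk(A)$ and $V'=\operatorname{Var}_Qk(B)$,

$$\operatorname{Cov}_Q\big(k(A),k(B)\big)\ge\kappa\sqrt{VV'},\qquad V,V'\ge\gamma.\tag{2}$$

The algorithm maintains distributions $\mu,\nu$ on the records, and gives a pair the weight

$$w(A,B)=\frac{\mu(A)}{\mu_0(A)}\cdot\frac{\nu(B)}{\nu_0(B)}.$$

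Its step sizes $\xi,\xi'$ are chosen using

$$\Psi(\xi,\xi')=\log\mathbb E_Qe^{p\xi k(A)+p\xi'k(B)}-p\log\mathbb E_\mu e^{\xi k}-p\log\mathbb E_\nu e^{\xi'k}.$$

For a target $m\ge3$ and a small absolute constant $c_0$, set

$$\tau=m^{1+\kappa},\qquad\lambda=\frac1{\log\tau},\qquad p=\frac{1+\lambda}{1+\kappa},\qquad\zeta=c_0(\lambda\gamma)^3.$$

**Algorithm 1** (Boosting step). Start with $U=\operatorname{supp}P$. While $P(U)>\beta$:

1. Set $\mu\leftarrow\mu_0$, $\nu\leftarrow\nu_0$ and $D\leftarrow U$.
2. Call the weak learner on $Q\propto P\,w^p\,\mathbf 1_D$, obtaining $k$.
3. Choose $|\xi|,|\xi'|\le1/4$ with $\Psi(\xi,\xi')\ge\zeta$. Update $\mu\propto\mu e^{\xi k}$ and $\nu\propto\nu e^{\xi'k}$.
4. Remove $H=\{(A,B)\in D:w(A,B)\ge\tau\}$ from $D$. If $P(H)<\zeta\tau^{-p}P(U)/16$, return to line 2.
5. Among the blocks $R_j=\{\mu/\mu_0\ge e^j\}\times\{\nu/\nu_0\ge\tau e^{-j-1}\}$, $j\in\mathbb Z$, output one that maximizes $P(R_j\cap H)$. Remove its pairs from $U$.

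Intuitively, lines 2–4 favor the matches that are already doing well, until enough of them fit in one small block. Since $\log(\mu/\mu_0)$ is an affine function of the chosen bits, each side of a block is a weighted Hamming ball.

### 3.2 Hashing Step

Now suppose that a function (1) is given. Write $f(A,B)=\langle\varphi(A),\varphi(B)\rangle$, where $\varphi=(\sqrt{\alpha_t}\,k_t)_{t\le T}$ is a unit vector. For thresholds $-1<\theta_-<\theta_+<1$, define

$$\kappa_f=\frac{\theta_+-\theta_-}{1-|\theta_-|}.\tag{3}$$

For this step, assume $\kappa_f<1$ and $|\mathcal A|,|\mathcal B|\le N$. With constants $C_0,C_1,C_2$ depending only on $\theta_\pm$, set

$$\ell=(\log N)^{1/3},\qquad\omega=\ell^{-2},\qquad r=\kappa_f-\frac{C_1\log\ell}{\ell},\qquad\rho=\frac{1-r}{1+r}.$$

**Algorithm 2** (Hashing step). Given $\Delta\ge1$, start from $(\mathcal A,\mathcal B)$ and process a node $(S,S')$ as follows.

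1. If $\min(|S|,|S'|)\le\Delta e^{C_2\ell}$, output $S\times S'$ and return.
2. Set $\pi=|S|^\omega/(|S|^\omega+|S'|^\omega)$, $a=\rho+(1-\rho)\pi$ and $b=1+\rho-a$.
3. Set $(s,s')=\sqrt\ell\,\big(\frac{1-b}b,\,r\big)$ if $|S|\ge|S'|$, and $(s,s')=\sqrt\ell\,\big(r,\,\frac{1-a}a\big)$ otherwise.
4. Set $u=s+\theta_+s'$, $u'=s'+\theta_+s$ and $L=\lceil C_0\ell\,e^{(su+s'u')/2}\rceil$.
5. For each of $L$ independent vectors $z\sim\mathcal N(0,I_T)$, process the child
$$\big(\{A\in S:\langle\varphi(A),z\rangle\ge u\},\ \{B\in S':\langle\varphi(B),z\rangle\ge u'\}\big).$$

## 4 THEORETICAL GUARANTEES

Proofs are deferred to the Supplementary Material.

### 4.1 Performance Metrics

For a family of blocks $S_j\times S_j'$, define

$$\mathrm{Recall}_P=P\Big(\bigcup_jS_j\times S'_j\Big),\qquad\mathrm{Cost}=\sum_j\mu_0(S_j)\,\nu_0(S'_j).$$

Processing every block takes $\mathrm{Cost}\cdot|\mathcal A||\mathcal B|$ comparisons. The reduction ratio RR, the fraction of pairs that share no block, is at least $1-\mathrm{Cost}$.

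### 4.2 Performance Guarantees

**Definition 4.1** (Weak correlation condition). $P$ satisfies the $(\kappa,\gamma,M)$-condition if, for every distribution $Q\le MP$, some $k\in\mathcal K$ satisfies (2).

The bit may depend on $Q$, and nothing is assumed about how different bits interact. Our main theorem shows that this suffices for blocking.

**Theorem 4.2** (Performance of the boosting step). *Let $\kappa,\gamma\in(0,1]$, $\beta\in(0,1/2]$ and $m\ge3$. For an absolute constant $C$, put*

$$\Gamma=C\gamma^{-6}(\log m)^7\log(1/\beta),\qquad T=\lceil C\gamma^{-3}(\log m)^4\rceil.$$

*If $P$ satisfies the $(\kappa,\gamma,em/\beta)$-condition, then Algorithm 1 outputs at most $\Gamma m$ blocks, each built from at most $T$ bits, with*

$$\mathrm{Recall}_P\ge1-\beta,\qquad\mathrm{Cost}\le e\,\Gamma\,m^{-\kappa}.$$

*Furthermore, let $P$ be the empirical distribution of $n$ independent draws from $P^*$, where $n\ge C'\beta^{-1}\big(\Gamma mT(T+\log|\mathcal K|)+\log(1/\delta)\big)$ and $C'$ is absolute. With probability at least $1-\delta$, every such output has $\mathrm{Recall}_{P^*}\ge1-2\beta$.*

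Our next result shows that only the logarithmic factors in $m$ can be improved.

**Theorem 4.3** (Optimality). *Fix $\kappa\in(0,1)$, $M\ge1$, $\varepsilon>0$ and integers $m,n\ge1$. There are fixed databases, a fixed family $\mathcal K$ and a random perfect matching with the following properties.*

1. *The uniform distribution $P^*$ on the matching satisfies the $(\kappa,1/2,M)$-condition. If $n\ge n_0(\kappa,M,m,\varepsilon)$, so does the empirical distribution of $n$ draws from $P^*$, with probability at least $1-\varepsilon$.*
2. *Any procedure that sees the databases and these $n$ matches, and outputs at most $m$ blocks with $\mathrm{Cost}\le q$, has*
$$\mathbb E[\mathrm{Recall}_{P^*}]\le(m^\kappa q)^{1/(1+\kappa)}+\varepsilon.$$

Thus constant recall requires $\mathrm{Cost}=\Omega(m^{-\kappa})$. We now turn to margins.

**Definition 4.4** (Gap). The function (1) has a $(\theta_+,\theta_-)$-gap with $\Delta$ exceptions if $f\ge\theta_+$ on all matches, and each record has $f>\theta_-$ with at most $\Delta$ records of the other database.

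The case $\theta_\pm=\pm\theta$ is the per-record form of the $\theta$-margin, and gives $\kappa_f=2\theta/(1-\theta)$. The average form reduces to it. If a fraction $\eta$ of the $N^2$ pairs have $f>-\theta$, then discarding a fraction at most $\beta$ of each database leaves $\Delta\le\eta N/\beta$. Matches that violate the margin are left out of the guarantee.

**Proposition 4.5** (Value of a margin). *Let $P$ be uniform on a perfect matching between databases of size $N$, and let $f$, built from bits in $\mathcal K$, have a $(\theta_+,\theta_-)$-gap with $\Delta$ exceptions. If $0<r\le1$, $M\ge1$ and*

$$g:=(\kappa_f-r)(1-|\theta_-|)-4M\Delta/N>0,$$

*then $P$ satisfies the $(r,g^2,M)$-condition. Moreover, a $(\theta,-\theta)$-gap forces $3\theta\le1+4\Delta/N$.*

*Conversely, for $0<\theta<1/3$ and $\kappa=2\theta/(1-\theta)$, the instance of Theorem 4.3 can be chosen to have a $(\theta,-\theta)$-gap with $\Delta/N$ arbitrarily small.*

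The ceiling $1/3$ is the known limiting margin of the identity matrix [Forster et al., 2003]. Our last result shows that blocking time approaches linear as $\theta$ approaches this ceiling.

**Theorem 4.6** (Performance of the hashing step). *Fix $\theta_\pm$ with $\kappa_f<1$, put $\rho_*=(1-\kappa_f)/(1+\kappa_f)$, and let $N$ be large enough. If $f$ has a $(\theta_+,\theta_-)$-gap with $\Delta$ exceptions, then Algorithm 2 places each match in a block with probability at least $1/2$. Its expected running time, including the comparisons inside blocks, is at most*

$$T\,N^{1+\rho_*}\Delta^{1-\rho_*}\exp\!\big(O((\log N)^{2/3}\log\log N)\big).$$

*The same holds for arbitrary unit vectors $\varphi(\cdot)\in\mathbb R^T$. For a $\theta$-margin, $\rho_*=(1-3\theta)/(1+\theta)$.*

Running the algorithm $\lceil\log_2(1/\beta)\rceil$ times raises the expected recall to $1-\beta$.

### 4.3 Algorithmic Complexity and Speed

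**Boosting.** For stumps on $d$ presorted features, one sweep per feature gives the moments in (2) for all thresholds. Line 3 needs only six candidate steps (Lemma A.1). Each of the at most $\Gamma mT$ rounds therefore costs $O(nd+|\mathcal A|+|\mathcal B|)$.

**Hashing.** Let $\Delta$ and $T$ be $N^{o(1)}$, and write $c^2=(1-\theta_-)/(1-\theta_+)$. If $\theta_-\ge0$, then $\rho_*=1/(2c^2-1)$, the exponent of Andoni and Razenshteyn [2015]. If $\theta_-<0$, their algorithm falls back on spherical locality-sensitive hashing (LSH). For a $\theta$-margin, our exponent is smaller than that of spherical LSH by $4\theta^2/(1+\theta)^2$.

Table 1: Exponent $\rho$ in the running time $N^{1+\rho+o(1)}$ under a $\theta$-margin.

| Method | $\rho$ | $\theta=0.1$ | $0.2$ | $0.3$ | $\to1/3$ |
|---|---|---|---|---|---|
| Bit sampling, as in BlockBoost | $\log\frac2{1+\theta}\big/\log\frac2{1-\theta}$ | 0.749 | 0.557 | 0.410 | 0.369 |
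| General data-dependent bound | $\frac{1-\theta}{1+3\theta}$ | 0.692 | 0.500 | 0.368 | 0.333 |
| Spherical LSH | $\big(\frac{1-\theta}{1+\theta}\big)^2$ | 0.669 | 0.444 | 0.290 | 0.250 |
| Algorithm 2 | $\frac{1-3\theta}{1+\theta}$ | **0.636** | **0.333** | **0.077** | **0** |

## 5 AN EXAMPLE

Weak correlation can hold even when no function (1) gives a good rule. Let each entity have one of two equally likely types. Given the type, the coordinate pairs $(A_j,B_j)$, $j\le d$, are independent. The sign $A_j$ is $+1$ with probability $1/2$ for the first type and $1/20$ for the second. With probability $1/2$ the sign $B_j$ copies $A_j$, and otherwise it is redrawn. Take databases that realize these frequencies exactly, and let $\mathcal K$ consist of the coordinates.

For any convex weights, the weighted Hamming distance $(1-f)/2$ has mean $1/4$ on matches of the first type. It has mean $0.095$ on random pairs of the second type. By Markov's inequality, a threshold of at most $1/8$ misses at least $1/7$ of the former, and a larger threshold accepts at least $0.24$ of the latter. Hence every threshold rule has $\mathrm{Recall}\le13/14$ or $\mathrm{RR}\le0.94$, however large $d$ is.

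In contrast, any $Q\le MP$ has $\mathrm{KL}(Q\|P)\le\log M$. Apply superadditivity of relative entropy given the type, followed by Pinsker's inequality. Under $Q$, some coordinate pair is then within total variation $\sqrt{\log M/(2d)}$ of a mixture of the two type laws. Every such mixture has variances at least $0.19$ and correlation at least $1/2$. So for each $\kappa<1/2$, Theorem 4.2 gives recall $1-\beta$ and $\mathrm{RR}\ge1-\tilde O(m^{-\kappa})$ once $d\ge C_\kappa\log(m/\beta)$.

## 6 CONCLUSION

Blocking can be boosted, and the correlation of a weak bit is the exact exponent relating blocks to comparisons. Under a margin, this exponent is also reached by a fast algorithm that needs no labels.

The lower bound counts a pair once for each block containing it, and it is not a lower bound on running time. The hashing step treats offline joins rather than online queries. We have run no experiments, and have not optimized the constants or logarithmic factors.

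# Supplementary Material

## A PROOFS FOR SECTION 4

### A.1 Boosting Step

We first show that line 3 of Algorithm 1 can always be carried out.

**Lemma A.1.** *If $k$ satisfies (2) for $Q$, then for any $\mu,\nu$ there are $|\xi|,|\xi'|\le1/4$ with $\Psi(\xi,\xi')\ge c_0(\lambda\gamma)^3$.*

*Proof.* We have $p\in[1/2,2]$. The second and third derivatives of $\Psi$ are combinations of cumulants of bounded variables, so they are bounded by an absolute constant. Also $\Psi(0)=0$ and

$$\nabla\Psi(0)=p\,\big(\mathbb E_Qk(A)-\mathbb E_\mu k,\ \ \mathbb E_Qk(B)-\mathbb E_\nu k\big).$$

Let $h=c\lambda\gamma$ for a small absolute constant $c$. If either difference exceeds $\lambda\gamma/4$ in absolute value, a step of $\pm h$ in that coordinate gives $\Psi\ge h\lambda\gamma/8-O(h^2)=\Omega((\lambda\gamma)^2)$.

Otherwise, since $k^2=1$,

$$\operatorname{Var}_\mu k=1-(\mathbb E_\mu k)^2\le V+\lambda\gamma/2\le(1+\lambda/2)V,$$

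and likewise $\operatorname{Var}_\nu k\le(1+\lambda/2)V'$. Take $v=(\sqrt{\gamma/V},\sqrt{\gamma/V'})\in[0,1]^2$. By (2),

$$v^\top\nabla^2\Psi(0)\,v\ge p^2\gamma(2+2\kappa)-p\gamma(2+\lambda)=p\lambda\gamma.$$

Hence $\Psi(hv)+\Psi(-hv)\ge p\lambda\gamma h^2-O(h^3)=\Omega((\lambda\gamma)^3)$, and one of the steps $\pm hv$ works. □

*Proof of Theorem 4.2.* Fix one pass of the outer loop. Write $P_U=P(\cdot\mid U)$ and $\Lambda=\mathbb E_{P_U}[w^p\mathbf 1_D]$. Initially $\Lambda=1$, and $w<\tau$ on $D$ at the start of every round. Note that $\tau^p=m^{1+\lambda}\le em$.

**Smoothness.** Whenever $\Lambda\ge1$, we have $Q\le\tau^pP_U\le(em/\beta)P$. So the weak learner succeeds and Lemma A.1 applies.

**Growth.** Line 3 multiplies $\Lambda$ by exactly $e^\Psi\ge1+\zeta$. It changes each value of $\log\mu$ and $\log\nu$ by at most $1/2$, so $w\le e\tau$ on $H$. If the loop continues, removing $H$ lowers $\Lambda$ by at most

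$$(e\tau)^p\,\zeta\tau^{-p}/16\le e^2\zeta/16<\zeta/2.$$

Thus $\Lambda$ stays at least $1$ and grows by a factor of at least $1+\zeta/2$ in each continuing round. Since $\Lambda\le\tau^2$, the pass ends within $T_0=O(\zeta^{-1}\log\tau)\le T$ rounds.

**One block.** Each $(A,B)\in H$ lies in $R_j$ for $j=\lfloor\log(\mu(A)/\mu_0(A))\rfloor$, and this index takes at most $T_0+2$ values. The chosen block therefore satisfies

$$P_U(R_j)\ge\frac{\zeta}{16\,e\,m\,(T_0+2)}.$$

By Markov's inequality on each side, it adds at most $e^{-j}\cdot e^{j+1}/\tau=e/\tau$ to the cost.

**All blocks.** The uncovered mass falls to $\beta$ after $O(mT_0\zeta^{-1}\log(1/\beta))\le\Gamma m$ passes. The total cost is at most $e\Gamma m/\tau=e\Gamma m^{-\kappa}$.

**Generalization.** There are at most $2^{(T+1)^2}$ threshold functions of $T$ bits. All possible outputs therefore lie in a collection, independent of the sample, of size at most $\big(|\mathcal K|^T2^{(T+1)^2}\big)^{2\Gamma m}$. By Chernoff's bound, a fixed family that misses more than $2\beta$ of $P^*$ misses at most $\beta$ of the sample with probability at most $e^{-n\beta/4}$. A union bound finishes the proof. □

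### A.2 Optimality

We use two-function hypercontractivity [O'Donnell, 2014, Chapter 10]. Let $X$ be uniform on $\{\pm1\}^d$, and let $Z$ be an independent vector of independent signs with mean $r\in[0,1]$. Writing $\odot$ for the coordinatewise product, all real functions $F,F'$ satisfy

$$\mathbb E[F(X)F'(X\odot Z)]\le\|F\|_{1+r}\|F'\|_{1+r}.\tag{4}$$

*Proof of Theorem 4.3.* We choose $r\in(\kappa,1)$ close to $\kappa$, then $d$ large, then $J$ large. Put $\delta_0=(r-\kappa)/4$. The event $d^{-1}\sum_jZ_j\ge\kappa+2\delta_0$ has probability $p_d\to1$. Let $Z^{(1)},\dots,Z^{(J)}$ be independent copies of $Z$ conditioned on this event.

The databases are two disjoint copies of $\{\pm1\}^d\times[J]$, and $\mathcal K$ consists of the $d$ sign coordinates. Draw independent uniform permutations $\Pi_y$ of $[J]$, one for each $y\in\{\pm1\}^d$. Match $(x,i)\in\mathcal A$ with $(y,\Pi_y(i))\in\mathcal B$, where $y=x\odot Z^{(i)}$.

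**The condition holds.** Let $P$ be $P^*$ or the empirical distribution, and let $Q\le MP$. If $x,x'$ are the sign vectors of two independent draws from the first marginal of $P$, then

$$\frac1d\sum_j\big(\mathbb E_Qk_j(A)\big)^2\le\frac{M^2}{d}\,\mathbb E|\langle x,x'\rangle|.$$

The right side does not depend on $Q$. It is at most $M^2d^{-1/2}$ for $P^*$, and has expectation at most $M^2(d^{-1/2}+1/n)$ for the sample. The same holds for the second marginal.

So for large $d$, the numbers $e_j=(\mathbb E_Qk_j(A))^2+(\mathbb E_Qk_j(B))^2$ have average below $\delta_0^2$. In the empirical case this holds for all $Q$ with probability at least $1-\varepsilon$ once $n$ is large, by Markov's inequality. Hence fewer than $\delta_0d$ coordinates have $e_j\ge\delta_0$.

The numbers $\mathbb E_Q[k_j(A)k_j(B)]\le1$ have average at least $\kappa+2\delta_0$, so at least $\delta_0d$ of them are at least $\kappa+\delta_0$. One of these coordinates has $e_j<\delta_0$. Its covariance is at least $\kappa$ and its variances lie in $[1/2,1]$.

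**Recall is small.** Reveal to the procedure every match whose $\mathcal A$-index $i$ occurs in the sample. These form a fraction at most $n/J$ of the matching. Given this information, the partner of any other record $(x,i)$ equals a given $(y,i')$ with probability at most

$$\frac{\mathbb P(Z=x\odot y)}{p_d\,(J-n)}.$$

For a block $S\times S'$, let $F(x)$ be the fraction of the $J$ copies of $x$ that lie in $S$, and define $F'$ from $S'$ in the same way. The expected $P^*$-mass of unrevealed matches in the block is at most

$$\frac{J}{p_d(J-n)}\,\mathbb E[F(X)F'(X\odot Z)]\le\frac{J}{p_d(J-n)}\big(\mu_0(S)\nu_0(S')\big)^{1/(1+r)},$$

by (4) and $0\le F,F'\le1$. Summing over blocks and using concavity,

$$\mathbb E[\mathrm{Recall}_{P^*}]\le\frac nJ+\frac{J}{p_d(J-n)}\,(m^rq)^{1/(1+r)}.$$

We may assume $q\le1$. As $r\downarrow\kappa$, the last factor converges to $(m^\kappa q)^{1/(1+\kappa)}$ uniformly in such $q$, and the claim follows. □

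### A.3 Margins

Let $\mathcal E=\{(A,B):f(A,B)>\theta_-\}$. For $r\in[0,1]$, the function $h_r(x)=x+r(1-|x|)$ is nondecreasing and 2-Lipschitz, and

$$\theta_+-h_r(\theta_-)=(\kappa_f-r)(1-|\theta_-|).\tag{5}$$

For distributions $\mu,\nu$ on the two databases, write $\bar\mu=\mathbb E_\mu\varphi$ and $\bar\nu=\mathbb E_\nu\varphi$. We have $|\bar\mu|^2+|\bar\nu|^2\ge2|\langle\bar\mu,\bar\nu\rangle|$ and $\langle\bar\mu,\bar\nu\rangle\le\theta_-+2(\mu\times\nu)(\mathcal E)$. Therefore

$$\langle\bar\mu,\bar\nu\rangle+\frac r2\big(2-|\bar\mu|^2-|\bar\nu|^2\big)\le h_r(\langle\bar\mu,\bar\nu\rangle)\le h_r(\theta_-)+4(\mu\times\nu)(\mathcal E).\tag{6}$$

*Proof of Proposition 4.5.* Let $\mu,\nu$ be the marginals of $Q\le MP$. They give each record mass at most $M/N$, so $(\mu\times\nu)(\mathcal E)\le M\Delta/N$. Let $V_t,V_t'$ be the variances of $k_t$ under $\mu,\nu$. Since $\mathbb E_Qf\ge\theta_+$, equations (5) and (6) give

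$$\sum_t\alpha_t\Big[\operatorname{Cov}_Q\big(k_t(A),k_t(B)\big)-\frac r2(V_t+V_t')\Big]\ge g.$$

So some bit has covariance at least $r\sqrt{V_tV'_t}+g$. By Cauchy–Schwarz and $V_t,V_t'\le1$, both of its variances are at least $g^2$.

For $r=M=1$, the left side is nonpositive, so $g\le0$. When $\theta_\pm=\pm\theta$, this reads $3\theta\le1+4\Delta/N$.

For the converse, add to the instance of Theorem 4.3 the bit that equals $+1$ on $\mathcal A$ and $-1$ on $\mathcal B$. Give it weight $\alpha_0$ and weight the coordinates equally, so that $f=-\alpha_0+(1-\alpha_0)\langle x,y\rangle/d$. On matches,

$$f\ge-\alpha_0+(1-\alpha_0)(\kappa+2\delta_0).$$

This exceeds $\theta$ at $\alpha_0=\theta$, and hence also at some $\alpha_0>\theta$ independent of $d$. By the law of large numbers, the fraction of the other database with which a given record has $f>-\theta$ tends to $0$ as $d\to\infty$. □

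### A.4 Hashing Step

Take $C_1=8/(\kappa_f^2(1-|\theta_-|))$ and $C_2=12/\rho_*^4$. For large $N$, we have $\kappa_f/2\le r\le\kappa_f$ and $\rho\ge\rho_*$.

Fix an internal node $(S,S')$. Since $a,b\in[\rho,1]$ and $a+b=1+\rho$,

$$\frac{(1-a)(1-b)}{ab}=1-\frac\rho{ab}\le1-\frac{4\rho}{(1+\rho)^2}=r^2.$$

The choice in line 3 of Algorithm 2 therefore ensures

$$\frac{1-a}a\,s^2\le rss',\qquad\frac{1-b}b\,s'^2\le rss',\qquad r\sqrt\ell\le s,s'\le\frac{\sqrt\ell}{\rho_*}.\tag{7}$$

Put $\sigma^2=su+s'u'=s^2+s'^2+2\theta_+ss'$. Let $X$ and $Y$ be the fractions of $S$ and $S'$ that enter a given child. The next lemma bounds them whatever clusters the node may contain.

**Lemma A.2.** $\ \mathbb E[X^aY^b]\le2\exp\big(-\sigma^2/2-ss'(\kappa_f-r)(1-|\theta_-|)\big)$.

*Proof.* Define

$$F(z)=\frac1{|S|}\sum_{A\in S}e^{(s/a)\langle\varphi(A),z\rangle},\qquad F'(z)=\frac1{|S'|}\sum_{B\in S'}e^{(s'/b)\langle\varphi(B),z\rangle},\qquad W=F^aF'^{\,b}.$$

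By Markov's inequality, $X^aY^b\le e^{-\sigma^2}W(z)$. Let $\mu_z,\nu_z$ be the distributions on $S,S'$ proportional to the summands. Then $\nabla\log W=s\bar\mu_z+s'\bar\nu_z$. Because $|\varphi|=1$,

$$\operatorname{tr}\nabla^2\log W=\frac{s^2}a(1-|\bar\mu_z|^2)+\frac{s'^2}b(1-|\bar\nu_z|^2).$$

Put $\sigma_r^2=s^2+s'^2+2ss'h_r(\theta_-)\ge0$. Adding $|\nabla\log W|^2$ to the last display, and applying (7) and then (6), we get

$$\begin{aligned}\frac{\operatorname{tr}\nabla^2W}W&=s^2+s'^2+2ss'\langle\bar\mu_z,\bar\nu_z\rangle+\frac{1-a}as^2(1-|\bar\mu_z|^2)+\frac{1-b}bs'^2(1-|\bar\nu_z|^2)\\&\le\sigma_r^2+8ss'\,(\mu_z\times\nu_z)(\mathcal E).\end{aligned}$$

To control the exceptional term, write

$$W\cdot(\mu_z\times\nu_z)(\mathcal E)=\frac{F^{a-1}F'^{\,b-1}}{|S||S'|}\sum_{(A,B)\in\mathcal E\cap(S\times S')}e^{\langle(s/a)\varphi(A)+(s'/b)\varphi(B),\,z\rangle}.$$

By Jensen's inequality, $F(z)\ge e^{\langle y,z\rangle}$ for a fixed vector with $|y|\le s/a$, and similarly for $F'$. As $a,b\le1$, each summand times $F^{a-1}F'^{\,b-1}$ is at most $e^{\langle y',z\rangle}$ for a fixed $y'$ with

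$$|y'|\le2s/a+2s'/b\le4\sqrt\ell/\rho_*^2.$$

The node is internal, so exceptional pairs form a fraction at most $\Delta/|S|\le e^{-C_2\ell}$ of $S\times S'$. For $z\sim\mathcal N(0,vI)$ with $v\le1$, it follows that

$$4ss'\,\mathbb E\big[W\cdot(\mu_z\times\nu_z)(\mathcal E)\big]\le\frac{4\ell}{\rho_*^2}\,e^{8\ell/\rho_*^4-C_2\ell}\le1.$$

Let $\psi(v)$ be the mean of $W$ under $\mathcal N(0,vI)$. Since $W$ and its derivatives grow at most exponentially, the heat equation gives

$$\frac{d\psi}{dv}=\frac12\,\mathbb E\operatorname{tr}\nabla^2W\le\frac{\sigma_r^2}2\,\psi+1.$$

As $\psi(0)=1$, we obtain $\psi(1)\le2e^{\sigma_r^2/2}$. The claim follows from (5). □

*Proof of Theorem 4.6.* We split the proof into four steps.

**A match enters enough children.** Let $G,G'$ be jointly normal and standard, with correlation $\theta_+$. Shifting their mean by $(u,u')$ gives

$$\mathbb P(G\ge u,\,G'\ge u')=e^{-\sigma^2/2}\,\mathbb E\big[e^{-sG-s'G'}\mathbf 1_{G,G'\ge0}\big]\ge\frac{c_1}\ell\,e^{-\sigma^2/2}.$$

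The inequality follows by restricting to $[0,\ell^{-1/2}]^2$ and using (7), and $c_1\in(0,1)$ depends only on $\theta_\pm$. By Slepian's inequality, the left side is nondecreasing in the correlation, so the bound applies to every match in the node. With $C_0=2/c_1$, a match enters each child independently with probability at least $2/L$.

**A potential contracts.** Define

$$\Phi(S,S')=(|S||S'|)^\rho\big(|S|^\omega+|S'|^\omega\big)^{(1-\rho)/\omega}\ \ge\ \max(|S|,|S'|)\,\min(|S|,|S'|)^\rho.$$

The ratio of a child's potential to its parent's is

$$(XY)^\rho\big(\pi X^\omega+(1-\pi)Y^\omega\big)^{(1-\rho)/\omega}.$$

Let $C_3=3/\rho_*^3$. The ratio does not decrease if we replace $X,Y$ by $\tilde X=\max(X,e^{-C_3\ell})$ and $\tilde Y=\max(Y,e^{-C_3\ell})$. Apply Hoeffding's lemma to the variable that equals $\log\tilde X$ with probability $\pi$ and $\log\tilde Y$ otherwise. Since $\omega\ell^2=1$, the ratio is at most

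$$e^{C_3^2/8}\,\tilde X^a\tilde Y^b\le e^{C_3^2/8}\big(X^aY^b+e^{-\rho_*C_3\ell}\big).$$

By (7) and the choice of $C_1$, we have $ss'(\kappa_f-r)(1-|\theta_-|)\ge2\log\ell$. Lemma A.2 then gives $L\,\mathbb E[X^aY^b]=O(1/\ell)$. Also $\sigma^2/2\le2\ell/\rho_*^2$, so $Le^{-\rho_*C_3\ell}=O(\ell e^{-\ell})$.

For large $N$, the children thus carry at most half of their parent's potential in expectation. Summing over levels,

$$\mathbb E\sum_{\text{nodes}}\Phi\le2\,\Phi(\mathcal A,\mathcal B)\le2^{1+\ell^2}N^{1+\rho}.\tag{8}$$

Internal nodes have $\Phi\ge1$, so the tree is almost surely finite.

**Running time.** An internal node costs $O(LT(|S|+|S'|))\le Te^{O(\ell)}\Phi$. A leaf holds $|S||S'|\le\Phi\cdot(\Delta e^{C_2\ell})^{1-\rho}$ pairs. Since $0\le\rho-\rho_*=O(\log\ell/\ell)$ and $\log N=\ell^3$, the bound (8) gives expected time at most

$$T\,N^{1+\rho_*}\Delta^{1-\rho_*}e^{O(\ell^2\log\ell)}.$$

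**Recall.** We claim that, from any node containing a given match, the match reaches a leaf or survives $j$ further levels with probability at least $1/2$. This is clear at a leaf and for $j=0$. If it holds for $j$, then each child of an internal node succeeds independently with probability at least $1/L$. So it holds for $j+1$, as $1-(1-1/L)^L\ge1/2$.

These events decrease in $j$, and the tree is almost surely finite. Hence the match reaches a leaf with probability at least $1/2$. □
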